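# The Density Threshold for Duality in Borel Convex Programming

Claude

*Autonomous unpublished manuscript*

Fenchel duality holds for all Borel convex functions on a Banach space $E$ whose domains have an absorbing difference if and only if the density of $E$ is below a cardinal $\mathfrak k$, which satisfies $\max\{\operatorname{cov}(\mathcal M),\operatorname{cov}(\mathcal N),\mathfrak h\}\leqslant\mathfrak k\leqslant\mathfrak c$. Sufficiency extends to operators into order-complete, normally ordered normed spaces, under Borel majorization hypotheses, and it needs the bound for only one of the two domains. The same threshold governs bifunctional duality with an infinite-dimensional Banach space of perturbations.

## 1. Introduction

In this note we determine the Banach spaces in which Fenchel duality is valid for all Borel convex functions, given only the algebraic constraint qualification that the difference of the domains be absorbing. They are the spaces whose density lies below a cardinal $\mathfrak k$, defined in Section 3.

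Our starting point is Noll's stability theorem [11, Theorem 5], which builds on [8, 9, 10, 21]. Two of its four criteria are of a descriptive nature. Criterion (2) requires a *separable* Banach space, analytic sets, and Borel majorants. Criterion (4) requires *both* functions to have weakly $\mathscr K$-analytic level sets. Theorem 4 below contains both criteria. It asks one function to be $\mathscr K$-analytic in a generalized sense, indexed by a cardinal below $\mathfrak k$, while the other need only have Souslin level sets.

Theorem 11 shows that the bound is exact in each individual Banach space. Every space of density at least $\mathfrak k$ carries a pair of Borel functions which satisfies the constraint qualification and has a duality gap. Thus under Martin's axiom "separable" in criterion (2) may be replaced by "of density less than $\mathfrak c$," while under the continuum hypothesis it cannot be weakened for any space. The one-sided hypothesis, and the failure in all spaces of density at least $\mathfrak c$, involve no additional axioms.

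The other general criteria known to us assume either continuity or some stability under convex series. We mention the theorem of Attouch and Brezis [2] and its extensions to Fréchet spaces and to lower CS-closed, li-convex, and marginable functions [1, 13, 18, 20]. These extensions need no separability, but they exclude functions as simple as the indicator of the span of the unit vectors in $l^2$. Noll's criteria (1) and (3) belong to this group, and we leave them unchanged.

Several of our tools have antecedents. The passage from a discontinuous functional to a colouring of the Cantor cube comes from [7, 15], and cardinals attached to such colourings are studied in [5]. Martin's axiom is used in [4] to relax separability in an automatic continuity theorem. The tree construction in Lemma 7 is in the manner of Stone [19].

## 2. Fenchel and Bifunctional Duality

Throughout, $E,Y$ are real Banach spaces. As in [11], $F$ is a normed space ordered by a closed convex normal cone, and every nonempty subset of $F$ which is bounded below has an infimum. We write $F'_+$ for the positive continuous functionals. Normality gives $F'=F'_+-F'_+$ (see [16, V.3.3]). By uniform boundedness, *a linear map $f:Y\to F$ is therefore continuous if $g\circ f$ is continuous for all $g\in F'_+$.* A set is *absorbing* if it contains a positive multiple of every vector.

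Let $\Phi:E\times Y\to F\cup\{\infty\}$ be convex, with domain $D(\Phi)$. Problem $(\mathrm P)_B$ and its dual have the values

$$v_B=\inf_x\Phi(x,0),\qquad w_B=\sup_{f\in\mathscr L(Y,F)}\ \inf_{x,y}\,(\Phi(x,y)-f(y)).$$

Clearly $w_B\leqslant v_B$. The problem is *stable* if equality holds and the supremum is attained. The trivial case $v_B=-\infty$ counts as stable, and we disregard it in proofs. The algebraic constraint qualification is

$(\mathrm R)_B$  $\operatorname{pr}_YD(\Phi)$ is absorbing.

The following is the known algebraic part of the theory [11, 21].

**Proposition 1.** *If $(\mathrm R)_B$ holds and $v_B\in F$, there is a linear $f_0:Y\to F$ with*

$$f_0(y)\leqslant\Phi(x,y)-v_B\qquad\text{on }D(\Phi).\tag{1}$$

*Proof.* Put $s(y)=\inf\{t(\Phi(x,y/t)-v_B):t>0,\ (x,y/t)\in D(\Phi)\}$. The set in braces is nonempty. By convexity, the sum of one of its members and a member of the set belonging to $-y$ is $\geqslant0$. So $s(y)\in F$, and $s$ is sublinear. The Hahn–Banach theorem for order-complete spaces gives a linear $f_0\leqslant s$. ∎

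We call such an $f_0$ an *algebraic dual solution*. If it is continuous, then $(\mathrm P)_B$ is stable.

The Fenchel problem $(\mathrm P)_F$ for a convex $\phi:E\to F\cup\{\infty\}$ and a concave $\psi:E\to F\cup\{-\infty\}$ is the case $Y=E$, $\Phi(x,z)=\phi(x)-\psi(x-z)$. Its values are

$$v_F=\inf_x(\phi(x)-\psi(x)),\qquad w_F=\sup_{f\in\mathscr L(E,F)}(\psi^*(f)-\phi^*(f)),$$

where $\phi^*(f)=\sup(f-\phi)$ and $\psi^*(f)=\inf(f-\psi)$. The qualification becomes

$(\mathrm R)_F$  $D(\phi)-D(\psi)$ is absorbing,

and (1) reads

$$f_0(x-y)\leqslant\phi(x)-\psi(y)-v_F,\qquad x\in D(\phi),\ y\in D(\psi).\tag{2}$$

The Hamel basis device familiar from graph theorems shows that Borel measurability alone does not yield stability.

**Example.** Let $\Gamma$ be a normalized Hamel basis of $l^2$, let $S:l^1(\Gamma)\to l^2$ be given by $Sy=\sum y(b)b$, and let $f$ be a discontinuous linear functional on $l^2$. On $E=l^2\times l^1(\Gamma)$ put $\phi(Sy,y)=f(Sy)$ for finitely supported $y$, and $\phi=\infty$ elsewhere. Put $\psi=0$ on $\{0\}\times l^1(\Gamma)$ and $\psi=-\infty$ elsewhere. The vectors $y$ with exactly $n$ nonzero coordinates form a Borel set on which $f\circ S$ is continuous, so $\phi$ is Borel. We have $D(\phi)-D(\psi)=E$ and $v_F=0$. A linear functional with finite dual value would have to be $(x,y)\mapsto f(x)$, so $w_F=-\infty$.

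## 3. The Cardinal $\mathfrak k$

Let $\kappa$ be an infinite cardinal, with the discrete topology. For a finite sequence $s$, the cylinder $[s]\subseteq\kappa^\omega$ consists of the extensions of $s$. A *$\kappa$-space* is a completely metrizable space of weight at most $\kappa$. Closed subspaces, countable products, and sums of at most $\kappa$ many $\kappa$-spaces are $\kappa$-spaces. Every nonempty $\kappa$-space is a continuous image of $\kappa^\omega$.

A subset $B$ of a topological space is *$\kappa$-Souslin* if

$$B=\bigcup_{\beta\in\kappa^\omega}\bigcap_{i<\omega}B_{\beta|i}$$

with closed sets $B_s$. This class is stable under countable unions, countable intersections, and continuous preimages. A set is *$\kappa$-$\mathscr K$-analytic* if it equals $\bigcup_{p\in P}K(p)$, where $P$ is a $\kappa$-space and $K$ is upper semicontinuous with compact values.

For $\kappa=\omega$ we omit the prefix. Borel sets in metric spaces and $\mathscr K$-analytic sets in Hausdorff spaces are Souslin, and in separable Banach spaces the Souslin sets are the analytic sets [6, 14]. A Souslin subset $B$ of a Banach space with $\operatorname{dens}B\leqslant\kappa$ is $\kappa$-$\mathscr K$-analytic. Indeed, it is the projection of the $\kappa$-space $\{(x,\beta)\in\overline B\times\omega^\omega:x\in\bigcap_iB_{\beta|i}\}$.

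A real function $r$ on a $\kappa$-space $X$ is called *$\kappa$-tame* if there are a $\kappa$-space $P$ and a continuous surjection $\pi:P\to X$ such that $r\circ\pi$ is locally bounded. If $h:X'\to X$ is a continuous map of $\kappa$-spaces, then $r\circ h$ is again $\kappa$-tame, as the space $\{(x',p):h(x')=\pi(p)\}$ shows. We define

$$\mathfrak k=\min\{\kappa\geqslant\omega:\ l^1\text{ carries a discontinuous }\kappa\text{-tame linear functional}\}.$$

As usual, $\mathfrak c=2^{\aleph_0}$, $\operatorname{cov}(\mathcal M)$ and $\operatorname{cov}(\mathcal N)$ are the covering numbers of category and measure, and $\mathfrak h$ is the distributivity number. All of these are uncountable [3].

**Proposition 2.** $\max\{\operatorname{cov}(\mathcal M),\operatorname{cov}(\mathcal N),\mathfrak h\}\leqslant\mathfrak k\leqslant\mathfrak c$.

*Proof.* For the upper bound let $P$ be $l^1$ with the discrete topology.

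Now let $\kappa$ be infinite and smaller than one of the three cardinals on the left. Let $\sigma_n$ be the map of $2^\omega$ which changes the $n$th coordinate. We use a set $Z\subseteq2^\omega$ with a topology finer than the product topology and having two properties:

(i) Every $\sigma_n$ is a homeomorphism of $Z$, and each nonempty open $V$ meets $\sigma_nV$ for infinitely many $n$.

(ii) No nonempty open set belongs to the ideal $\mathscr I$ of unions of $\kappa$ nowhere dense sets.

If $\kappa<\operatorname{cov}(\mathcal M)$, take $2^\omega$ with the product topology.

If $\kappa<\operatorname{cov}(\mathcal N)$, take the density topology of the Haar measure $m$ on $2^\omega$. Its nowhere dense sets are null, its nonempty open sets have positive measure, and $m(V\triangle\sigma_nV)\to0$.

If $\kappa<\mathfrak h$, take the infinite subsets of $\omega$ with the Ellentuck topology. Here a union of $\kappa$ nowhere dense sets is nowhere dense [12]. The basic set $[s,A]=\{B\in Z:s\subseteq B\subseteq s\cup A\}$ is mapped by $\sigma_n$ onto $[s\triangle\{n\},A]$ if $n<\min A$, and onto itself if $n\in A$. This gives (i).

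Suppose that $f$ is a discontinuous $\kappa$-tame linear functional on $l^1$. Choose $y_n$ with $\|y_n\|\leqslant2^{-n}$ and $f(y_n)\geqslant n$. The function $r(a)=f(\sum a_ny_n)$ is $\kappa$-tame on $2^\omega$, say by means of $\pi:P\to2^\omega$, and

$$|r(a)-r(\sigma_na)|\geqslant n.\tag{3}$$

For $W$ open in $P$ and $V$ nonempty and open in $Z$, call $(W,V)$ *good* if $\pi(W)\cap V'\notin\mathscr I$ for every nonempty open $V'\subseteq V$.

If $\pi(W)\cap V\notin\mathscr I$, then $(W,V')$ is good for some $V'\subseteq V$. Otherwise there is a disjoint family of open sets $V_i$, with union dense in $V$, such that $\pi(W)\cap V_i\in\mathscr I$. A union of nowhere dense sets, one from each $V_i$, is nowhere dense. So we would get $\pi(W)\cap V\in\mathscr I$.

Since $P$ has weight at most $\kappa$ and $\mathscr I$ is closed under unions of size $\kappa$, two facts follow. First, there is a good pair $(W_0,V_0)$ with $r$ bounded on $\pi(W_0)$. Second, if $(W,V)$ is good and $\varepsilon>0$, then every nonempty open subset of $V$ contains a set $V'$ belonging to a good pair $(W',V')$ with $\overline{W'}\subseteq W$ and $\operatorname{diam}W',\operatorname{diam}V'<\varepsilon$. The diameters refer to complete metrics on $P$ and $2^\omega$.

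Taking maximal disjoint families of such sets $V'$, with $\varepsilon=1/k$ at step $k$, we obtain successively refining families $\mathscr V_k$ whose unions are dense in $V_0$. Let $G=\bigcap_k\bigcup\mathscr V_k$. Then $V_0\setminus G\in\mathscr I$.

A point $a\in G$ determines a decreasing sequence of good pairs $(W_k,V_k)$ with $a\in V_k$. The $W_k$ shrink to a point $p\in W_0$, and $\pi(p)=a$ because $\pi(W_k)$ meets $V_k$. Thus $r$ is bounded on $G$. By (i) and (ii), $G$ meets $\sigma_nG$ for infinitely many $n$. This contradicts (3). ∎

*Remark.* In particular $\mathfrak k$ is uncountable, and Martin's axiom gives $\mathfrak k=\mathfrak c$. It is also consistent that $\mathfrak k<\mathfrak c$. Schilhan [17, Theorem 1.2] proves that after the countable support iteration of Sacks forcing of length $\omega_2$ over $L$, every analytic hypergraph on a Polish space has a $\boldsymbol\Delta^1_2$ maximal independent set. So in that model $l^1$ has a $\boldsymbol\Delta^1_2$ Hamel basis. Put $f(b_n)=n\|b_n\|$ for a sequence of distinct basis vectors, and $f=0$ on the others. The sets $\{|f|\leqslant m\}$ are $\boldsymbol\Sigma^1_2$, hence unions of $\aleph_1$ Borel sets. Therefore $f$ is $\aleph_1$-tame, and $\mathfrak k=\aleph_1<\mathfrak c$.

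All our stability results rest on the following continuity principle.

**Proposition 3.** *Let $\omega\leqslant\kappa<\mathfrak k$ and let $H$ be a topological space. For $n<\omega$, let $A_n\subseteq H$ be $\kappa$-$\mathscr K$-analytic and let $B_n\subseteq H\times Y$ be $\kappa$-Souslin. Put*

$$S_n=\{y\in Y:(h,y)\in B_n\text{ for some }h\in A_n\}.$$

*If $\bigcup S_n$ is absorbing, then every linear functional $f$ on $Y$ which is bounded above on each $S_n$ is continuous.*

*Proof.* Suppose not. Choose unit vectors $y_i$ with $f(y_i)\to\infty$, and let $L:l^1\to Y$ be the bounded operator sending the $i$th unit vector to $y_i$. Then $f\circ L$ is discontinuous. We show that it is $\kappa$-tame.

Let $K_n$, defined on $P_n$, represent $A_n$, and let the closed sets $B_{n,s}$ represent $B_n$. For $j\geqslant1$ let $R_{n,j}$ consist of all

$$(z,t,p,\beta)\in l^1\times[1/j,j]\times P_n\times\kappa^\omega$$

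for which some $h\in K_n(p)$ satisfies $(h,tLz)\in\bigcap_iB_{n,\beta|i}$.

This set is closed. Indeed, let $(z_k,t_k,p_k,\beta_k)\to(z,t,p,\beta)$, with corresponding points $h_k$. By upper semicontinuity and compactness, $(h_k)$ has a cluster point $h\in K_n(p)$. For fixed $i$ the pairs $(h_k,t_kLz_k)$ eventually lie in the closed set $B_{n,\beta|i}$. Hence so does their cluster point $(h,tLz)$.

The sum $R$ of the $R_{n,j}$ is a $\kappa$-space. Its projection $\sigma:R\to l^1$ is onto, because $\bigcup S_n$ is absorbing, and $f\circ L\circ\sigma$ is bounded above on each summand. Put

$$P=\{(\rho,\rho')\in R\times R:\sigma(\rho')=-\sigma(\rho)\},\qquad\pi(\rho,\rho')=\sigma(\rho).$$

Then $\pi$ is onto and $f\circ L\circ\pi$ is locally bounded. This contradicts $\kappa<\mathfrak k$. ∎

## 4. Stability for $(\mathrm P)_F$

Let $\tau$ be a Hausdorff vector topology on $E$ coarser than the norm topology. The norm, weak, and weak\* topologies are the cases of main interest.

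**Theorem 4.** *Let $\omega\leqslant\kappa<\mathfrak k$. Suppose that for every $g\in F'_+$ there are sets $C_n\subseteq D(\phi)$ and $D_n\subseteq D(\psi)$, $n<\omega$, such that*

(1) *$\bigcup C_n-\bigcup D_n$ is absorbing;*

(2) *$g\circ\phi$ is bounded above on each $C_n$, and $g\circ\psi$ is bounded below on each $D_n$;*

(3) *in $(E,\tau)$, the $C_n$ are $\kappa$-$\mathscr K$-analytic and the $D_n$ are $\kappa$-Souslin, or vice versa.*

*Then $(\mathrm P)_F$ is stable, and every algebraic dual solution is continuous.*

*Proof.* Condition (1) implies $(\mathrm R)_F$, so algebraic dual solutions exist. Let $f_0$ be one, and fix $g\in F'_+$. Passing to the pair $(-\psi,-\phi)$ and the solution $-f_0$ if necessary, we may assume the first alternative in (3).

By inequality (2) of Section 2, $g\circ f_0$ is bounded above on each set $C_m-D_n$. We apply Proposition 3, indexed by the pairs $(m,n)$, with $H=(E,\tau)$, $Y=E$, and

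$$A_{m,n}=C_m,\qquad B_{m,n}=\{(x,z):x-z\in D_n\}.$$

The map $(x,z)\mapsto x-z$ is continuous from $H\times Y$ to $H$, so $B_{m,n}$ is $\kappa$-Souslin. Moreover $S_{m,n}=C_m-D_n$. Hence $g\circ f_0$ is continuous. As $g$ was arbitrary, $f_0$ is continuous. ∎

**Corollary 5.** *Each of the following conditions implies that $(\mathrm P)_F$ is stable.*

(1) *There are Souslin sets $C\subseteq D(\phi)$, $D\subseteq D(\psi)$ such that $C-D$ is absorbing and*

$$\min\{\operatorname{dens}C,\operatorname{dens}D\}<\mathfrak k,$$

*and for every $g\in F'_+$ the functions $g\circ\phi|C$ and $-g\circ\psi|D$ have real-valued Borel majorants.*

(2) *$(\mathrm R)_F$ holds, and for every $g\in F'_+$ and every $n$ the set $\{g\circ\phi\leqslant n\}$ is $\mathscr K$-analytic and the set $\{g\circ\psi\geqslant-n\}$ is Souslin in $(E,\tau)$.*

*Proof.* In case (1) let $C_n,D_n$ be the sublevel sets of the majorants. They are Souslin. Those on the side of smaller density are $\kappa$-$\mathscr K$-analytic for an infinite $\kappa<\mathfrak k$. In case (2) take the given level sets and $\kappa=\omega$. ∎

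*Remarks.* (1) Criterion (2) of [11, Theorem 5] is Corollary 5(1) for separable $E$. Criterion (4) is contained in Corollary 5(2), with $\tau$ the weak topology. Whatever the value of $\mathfrak k$, the corollary applies to Borel functions satisfying $(\mathrm R)_F$ on an arbitrary Banach space as soon as one domain is separable.

(2) For real-valued Borel functions with one domain of density less than $\mathfrak k$, condition $(\mathrm R)_F$ may be relaxed as in [2]. It suffices that $L=\bigcup_{t>0}t(D(\phi)-D(\psi))$ be a closed subspace. Translate a common point of the domains to $0$, apply the corollary in $L$, and extend the dual solution by the Hahn–Banach theorem.

## 5. Convex $F_\sigma$-Sets

We now prepare the converse. An arbitrary Banach space need not split into a separable part and a large part, as the space of the Example does, and its density may be smaller than $\mathfrak c$. We shall instead encode the parameter space of a tame functional in series of well-separated vectors.

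**Lemma 6.** *Let $f_1$ be a discontinuous linear functional on $l^1$, and let $N$ be a closed subspace of infinite codimension in $Y$. There is $T\in\mathscr L(Y,l^1)$, vanishing on $N$, such that $f_1\circ T$ is discontinuous.*

*Proof.* Take a biorthogonal sequence $(x_n,g_n)$ in $Y\times N^\perp$ with $\|g_n\|=1$. Choose $y_n\in l^1$ with $\|y_n\|\leqslant2^{-n}$ and $f_1(y_n)\geqslant n\|x_n\|$. Put $Tx=\sum g_n(x)y_n$. ∎

For the rest of this section $\lambda$ is an uncountable cardinal and $\Lambda=\lambda^\omega$.

**Lemma 7.** *Let $r:\Lambda\to\mathbb R$ be $\lambda$-tame and bounded on $\omega^\omega$. For every $\lambda$-space $R$ there are closed sets $Q_\xi\subseteq\Lambda$ and continuous maps $\rho_\xi:Q_\xi\to R$, $\xi<\lambda$, such that $r$ is bounded on each $Q_\xi$ and $R=\bigcup_\xi\rho_\xi(Q_\xi)$.*

*Proof.* Call a space *covered* if it has such a representation, with empty $Q_\xi$ allowed. The property passes to continuous images and to unions of $\lambda$ subspaces. It suffices to prove, by induction, that $\mu^\omega$ is covered for every infinite cardinal $\mu\leqslant\lambda$. For $\mu=\omega$ this is the hypothesis.

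Let $\mu>\omega$. Call a subset of $\mu^\omega$ *small* if it is a union of at most $\lambda$ sets of density less than $\mu$. The closures of these sets are covered by the induction hypothesis. So we are done if $\mu^\omega$ is small, and we assume that it is not. Then $\mu$ has countable cofinality, since otherwise $\mu^\omega=\bigcup_{\xi<\mu}\xi^\omega$ would be small. Fix infinite cardinals $\mu_n<\mu$ with supremum $\mu$.

Take a $\lambda$-space $P$ and a continuous surjection $\pi:P\to\mu^\omega$ with $r\circ\pi$ locally bounded. The union $O$ of all open sets with small image is a union of at most $\lambda$ of them, so $\pi(O)$ is small. Thus $P'=P\setminus O$ is nonempty and closed, and no nonempty relatively open $W\subseteq P'$ has small image. In particular $\pi(W)$ has density $\mu$. Hence the numbers of cylinders of length $l$ which meet $\pi(W)$ increase with $l$ and have supremum $\mu$.

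It follows that *there is a discrete family of $\mu$ cylinders, each meeting $\pi(W)$.* To see this, choose distinct cylinders $[s_n]$, $n<\omega$, of one length, all meeting $\pi(W)$. Then apply the last observation to $W\cap\pi^{-1}[s_n]$, and choose inside $[s_n]$ a family of $\mu_n$ cylinders of one length $l_n$, all meeting $\pi(W)$. If $\pi(W)\subseteq[s]$, the cylinders so obtained are proper subsets of $[s]$.

Start with $s_\emptyset=\emptyset$ and a nonempty open $W_\emptyset\subseteq P'$ on which $r\circ\pi$ is bounded. Recursively choose finite sequences $s_t$ and nonempty open sets $W_t\subseteq P'$, for $t\in\mu^{<\omega}$, such that

- the $[s_{t^\frown\xi}]$, $\xi<\mu$, form a discrete family of proper subcylinders of $[s_t]$;
- $\overline{W_{t^\frown\xi}}\subseteq W_t\cap\pi^{-1}[s_{t^\frown\xi}]$ and $\operatorname{diam}W_{t^\frown\xi}<2^{-|t|}$.

By discreteness, $Q=\bigcap_k\bigcup_{|t|=k}[s_t]$ is closed. Each $\gamma\in Q$ determines a unique $\beta\in\mu^\omega$ with $\gamma\in[s_{\beta|k}]$ for all $k$, and $\beta$ depends continuously on $\gamma$. Conversely, for any $\beta$ the sets $W_{\beta|k}$ shrink to a point $p\in W_\emptyset$, and $\pi(p)$ is the only point of $\bigcap_k[s_{\beta|k}]$. So $Q$ maps continuously onto $\mu^\omega$. Also $Q\subseteq\pi(W_\emptyset)$, whence $r$ is bounded on $Q$. ∎

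Now let $\operatorname{dens}E=\lambda$, and fix a closed, separable, infinite-dimensional subspace $N$ of $E$.

**Lemma 8.** *There are vectors $a_\xi,b_\xi,e_{k,\xi}$ in $E$ $(k<\omega,\ \xi<\lambda)$, of norm at most $2$, such that*

(1) *the $a_\xi-b_\xi$ form a dense subset of the unit ball;*

(2) *$e_{k,j}\in N$ for $j<\omega$;*

(3) *if $x$ is a linear combination of at most $n$ members of the family consisting of the $e_{k,\xi}$ and the $a_\xi$, then all its coefficients have modulus at most $5^n\|x\|$. The same holds with $b_\xi$ in place of $a_\xi$.*

*Proof.* Let $(d_\xi)_{\xi<\lambda}$ be dense in the unit ball. Well-order the disjoint union of $\omega\times\lambda$ and $\lambda$ in type $\lambda$, beginning with $\omega\times\omega$ in type $\omega$.

At each index form the closed span of all vectors chosen earlier, adjoining $d_\xi$ if the index is $\xi$. This subspace has density less than $\lambda$. By Riesz's lemma there is a unit vector at distance at least $1/2$ from it. During the first $\omega$ steps we can take this vector in $N$. Call it $e_{k,\xi}$ or $b_\xi$, according to the index, and in the second case put $a_\xi=b_\xi+d_\xi$.

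In either family of (3), each member has distance at least $1/2$ from the span of its predecessors. So the last coefficient of $x$ has modulus at most $2\|x\|$, and deleting the last term leaves a vector of norm at most $5\|x\|$. Induction on $n$ gives (3). ∎

Put $\varepsilon_k=2^{-k^2}$ for $k\geqslant0$, and define continuous maps from $\Lambda$ to $E$ by

$$a(\alpha)=\sum_k\varepsilon_ka_{\alpha(k)},\qquad b(\alpha)=\sum_k\varepsilon_kb_{\alpha(k)},\qquad e(\gamma)=\sum_k\varepsilon_ke_{k,\gamma(k)}.$$

*The range of $a-b$ contains the unit ball.* Indeed, by Lemma 8(1) a remainder of norm at most $\varepsilon_k$ can be reduced to one of norm at most $\varepsilon_{k+1}$ by subtracting a suitable $\varepsilon_k(a_\xi-b_\xi)$.

**Lemma 9.** *Let $Q\subseteq\Lambda$ be closed, and let $Z_m$, $m\geqslant1$, be closed subsets of $Q$. Let $\alpha:Q\to\Lambda$ and $y:Q\to X$ be continuous, where $X$ is a Banach space. Let $u=e+a\circ\alpha$ or $u=e+b\circ\alpha$. Then*

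$$\operatorname{conv}\Big(\{0\}\cup\bigcup_m\{m^{-1}(u(\gamma),y(\gamma)):\gamma\in Z_m\}\Big)$$

*is an $F_\sigma$-set in $E\times X$.*

*Proof.* The hull is the union of $\{0\}$ and the countably many sets

$$M=\Big\{\sum_{i=1}^nt_i(u(\gamma_i),y(\gamma_i)):\ \gamma_i\in Z_{m_i},\ t_i\geqslant1/j,\ \sum m_it_i\leqslant1\Big\},$$

where $n,j,m_1,\dots,m_n$ are positive integers. We prove that each $M$ is closed.

Let $x=\sum t_iu(\gamma_i)$ and $x'=\sum t'_iu(\gamma'_i)$ be the first coordinates of two points of $M$. Suppose that, for some $k$, the sets $\{\gamma_i(k):i\leqslant n\}$ and $\{\gamma'_i(k):i\leqslant n\}$ differ.

Truncate all the series in $x-x'$ after the term with index $K\geqslant k$. The result is a combination of at most $4n(K+1)$ members of one of the families in Lemma 8(3). Some $e_{k,\xi}$ occurs in only one of $x,x'$. The weights are positive and cannot cancel, so its coefficient has modulus at least $\varepsilon_k/j$. The omitted tails have total norm at most $16\varepsilon_{K+1}$. Hence

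$$\|x-x'\|\geqslant5^{-4n(K+1)}\varepsilon_k/j-16\cdot2^{-(K+1)^2}.$$

For large $K$ the right-hand side is a positive number depending only on $n,j,k$.

Consider now a convergent sequence in $M$, with a representation fixed for each term. By the estimate, for every $k$ the set $\{\gamma_i(k):i\leqslant n\}$ is eventually constant along the sequence. So only finitely many values occur in each coordinate, and all the $\gamma_i$ stay in a compact subset of $\Lambda$. Along a subsequence the $\gamma_i$ and $t_i$ converge. By continuity of $u$ and $y$, the limit belongs to $M$. ∎

**Proposition 10.** *If $\operatorname{dens}E\geqslant\mathfrak k$, there are a discontinuous linear functional $f$ on $E$ and convex $F_\sigma$-sets $C,D$ containing $0$ such that $C-D$ is absorbing and $|f|\leqslant1$ on $C\cup D$.*

*Proof.* We keep the notation above, with $\lambda=\operatorname{dens}E$. By the definition of $\mathfrak k$ and Lemma 6, $E$ carries a discontinuous $\lambda$-tame linear functional $f$ vanishing on $N$. Let $\pi:P\to E$ witness its tameness, and put

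$$R=\{(\alpha,p,p')\in\Lambda\times P\times P:\ a(\alpha)=\pi(p),\ b(\alpha)=\pi(p')\}.$$

This is a $\lambda$-space projecting onto $\Lambda$. The quantities $f(a(\alpha))$ and $f(b(\alpha))$ are locally bounded on $R$.

The function

$$r(\gamma)=f\Big(\sum_{k\geqslant1}\varepsilon_ke_{k,\gamma(k-1)}\Big)$$

is $\lambda$-tame on $\Lambda$. It vanishes on $\omega^\omega$ by Lemma 8(2). Take $Q_\xi$ and $\rho_\xi$ from Lemma 7, and define

$$Q=\{\xi^\frown\gamma:\xi<\lambda,\ \gamma\in Q_\xi\},\qquad\rho(\xi^\frown\gamma)=\rho_\xi(\gamma).$$

Then $Q$ is closed in $\Lambda$, and $\rho:Q\to R$ is a continuous surjection. Since $f(e(\xi^\frown\gamma))=f(e_{0,\xi})+r(\gamma)$, the function $f\circ e$ is locally bounded on $Q$.

Let $\alpha:Q\to\Lambda$ be the first coordinate of $\rho$, and put

$$u=e+a\circ\alpha,\qquad u'=e+b\circ\alpha.$$

Both $f\circ u$ and $f\circ u'$ are locally bounded on $Q$, and the range of $u-u'$ contains the unit ball. Let $Z_m$ be the set of $\gamma\in Q$ such that $|f\circ u|$ and $|f\circ u'|$ are at most $m$ throughout $Q\cap[\gamma|m]$. The $Z_m$ are closed and cover $Q$. Define

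$$C=\operatorname{conv}\Big(\{0\}\cup\bigcup_mm^{-1}u(Z_m)\Big),\qquad D=\operatorname{conv}\Big(\{0\}\cup\bigcup_mm^{-1}u'(Z_m)\Big).$$

These are $F_\sigma$-sets by Lemma 9, with $X=\{0\}$, and $|f|\leqslant1$ on both. If $\|z\|\leqslant1$, then $z=u(\gamma)-u'(\gamma)$ for some $m$ and some $\gamma\in Z_m$. So $z/m\in C-D$. ∎

## 6. The Threshold for $(\mathrm P)_F$

We can now state our main result. For separable $E$, assertion (2) below is criterion (2) of [11, Theorem 5].

**Theorem 11.** *For every Banach space $E$ the following are equivalent.*

(1) $\operatorname{dens}E<\mathfrak k$.

(2) *For every $F$ as in Section 2, problem $(\mathrm P)_F$ is stable whenever there are Souslin sets $C\subseteq D(\phi)$, $D\subseteq D(\psi)$ such that $C-D$ is absorbing and, for every $g\in F'_+$, the functions $g\circ\phi|C$ and $-g\circ\psi|D$ have real-valued Borel majorants.*

(3) *$v_F=w_F$ for all Borel convex functions $\phi,-\psi:E\to\mathbb R\cup\{\infty\}$ satisfying $(\mathrm R)_F$.*

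(4) *If $C,D\subseteq E$ are convex $F_\sigma$-sets and $C-D$ is absorbing, then $C-D$ is a neighborhood of $0$.*

*Proof.* Corollary 5 gives (1) ⇒ (2). Taking $C=D(\phi)$ and $D=D(\psi)$ gives (2) ⇒ (3).

We shall use that a finite lower semicontinuous sublinear functional on a Banach space is continuous, by Baire's theorem.

Assume (1), and let $C,D$ be as in (4). The gauge $q$ of $C-D$ is finite and sublinear. Every linear functional below $q$ is bounded above on $C-D$. It is therefore continuous, by Proposition 3 with $A_n=C$ and $B_n=\{(x,z):x-z\in D\}$. By the Hahn–Banach theorem $q$ is the supremum of these functionals. So $q$ is lower semicontinuous, hence continuous, and (4) follows.

Now assume that (1) fails, and take $f,C,D$ from Proposition 10. Since $|f|\leqslant2$ on $C-D$, this set is not a neighborhood of $0$. Thus (4) fails.

It remains to refute (3). Let $|x|_C=\inf\{t>0:x\in tC\}\in[0,\infty]$, and define $|x|_D$ likewise. These gauges are convex and dominate $|f|$. They are Borel, since $\{|\cdot|_C<t\}$ is the union of the sets $sC$ with $s$ rational and $0<s<t$. The functional

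$$q(z)=\inf\{|x|_C+|y|_D:x-y=z\}$$

is finite and sublinear, and $q\geqslant|f|$. So $q$ is not continuous, and there must be a point $z_0$ with

$$\liminf_{z\to z_0}q(z)<q(z_0).$$

Put $\phi(x)=|x|_C$ and $\psi(x)=-|x-z_0|_D$. Then $D(\phi)-D(\psi)=E$ and $v_F=q(z_0)$. For every $h\in E'$ we have

$$\begin{aligned}\psi^*(h)-\phi^*(h)&=\inf_{x,y}\big(|x|_C+|y|_D-h(x-y-z_0)\big)\\&=\inf_z\big(q(z)-h(z-z_0)\big)\leqslant\liminf_{z\to z_0}q(z).\end{aligned}$$

Consequently $0\leqslant w_F<v_F<\infty$, and (3) fails. ∎

*Remark.* By Proposition 2, assertions (2)–(4) hold in every space of density less than $\max\{\operatorname{cov}(\mathcal M),\operatorname{cov}(\mathcal N),\mathfrak h\}$. They fail in every space of density at least $\mathfrak c$, for instance in $l^\infty$, in $L^\infty[0,1]$, and in the space of measures on $[0,1]$. In the Hilbert space $l^2(\omega_1)$ they hold under Martin's axiom with $\mathfrak c>\aleph_1$. They fail there under the continuum hypothesis, and also in the Sacks model of Section 3.

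## 7. Stability for $(\mathrm P)_B$

The descriptive criterion [11, Theorem 8(2)] assumes that $E$, $F$, and $Y$ are separable. It turns out that the size of the perturbation space plays no role.

**Theorem 12.** *Let $\operatorname{dens}E<\mathfrak k$, and let $Y$ be any Banach space. Then $(\mathrm P)_B$ is stable under either of the following conditions.*

(1) *There is a Souslin set $M\subseteq D(\Phi)$ with $\operatorname{pr}_YM$ absorbing, on which each $g\circ\Phi$, $g\in F'_+$, has a real-valued Borel majorant.*

(2) *$F$ is a Banach space with $\operatorname{dens}F<\mathfrak k$, condition $(\mathrm R)_B$ holds, and $\Phi$ has a Souslin epigraph.*

*Conversely, if $\operatorname{dens}E\geqslant\mathfrak k$ and $Y$ is infinite-dimensional, there is a Borel convex $\Phi:E\times Y\to[0,\infty]$ with $\operatorname{pr}_YD(\Phi)=Y$ and $w_B<v_B$.*

*Proof.* Let $f_0$ be an algebraic dual solution and let $g\in F'_+$. In case (1) put $H=A_n=E$, and let $B_n\subseteq M$ be the set where the majorant is at most $n$. In case (2) put $H=A_n=E\times F$ and

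$$B_n=\{((x,w),y):\Phi(x,y)\leqslant w,\ g(w)\leqslant n\}.$$

In both cases $g\circ f_0\leqslant n-g(v_B)$ on $S_n$, and $\bigcup S_n$ is absorbing. By Proposition 3, $g\circ f_0$ is continuous. Hence $f_0$ is continuous.

For the converse we use the notation of Section 5. Let $f_1$ be a discontinuous $\mathfrak k$-tame linear functional on $l^1$. By Lemma 6 choose $T\in\mathscr L(Y,l^1)$ with $f_1\circ T$ discontinuous. Since the parameter space of $f_1$ is a continuous image of $\Lambda$, there is a continuous surjection $\eta:\Lambda\to l^1$ with $f_1\circ\eta$ locally bounded. As before, cover $\Lambda$ by closed sets $Z_m$ on which $|f_1\circ\eta|\leqslant m$.

Let $C\subseteq E\times l^1$ be the convex $F_\sigma$-set of Lemma 9, formed with $Q=\Lambda$, a constant map $\alpha$, and $\eta$ as the second coordinate. Its projection to $l^1$ is absorbing, and $|(x,z)|_C\geqslant|f_1(z)|$. Thus

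$$q(y)=\inf_x|(x,Ty)|_C$$

is finite and sublinear on $Y$, and it dominates $|f_1\circ T|$. So $q$ fails to be lower semicontinuous at some $y_0$. The bifunction $\Phi(x,y)=|(x,T(y+y_0))|_C$ is Borel and convex, with $\operatorname{pr}_YD(\Phi)=Y$, and

$$w_B\leqslant\liminf_{y\to y_0}q(y)<q(y_0)=v_B.\qquad∎$$

## 8. Stability for $(\mathrm P)_L$

Let $G$ be a Banach space ordered by a convex cone, and let $\phi:E\to F\cup\{\infty\}$ and $\chi:E\to G\cup\{\infty\}$ be convex. The Lagrange problem $(\mathrm P)_L$ has the value $v_L=\inf\{\phi(x):\chi(x)\leqslant0\}$. Rockafellar's condition is

$(\mathrm R)_L$  for each $y\in G$ there are $t>0$ and $x\in D(\phi)$ with $\chi(x)\leqslant ty$.

**Corollary 13.** *Let $\operatorname{dens}E<\mathfrak k$ and $v_L\in F$. Suppose that $(\mathrm R)_L$ holds, that $D(\phi)$ and the epigraph of $\chi$ are Souslin, and that each $g\circ\phi$, $g\in F'_+$, has a real-valued Borel majorant on $D(\phi)$. Then there is a positive $f\in\mathscr L(G,F)$ with*

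$$v_L=\inf\{\phi(x)+f(\chi(x)):x\in D(\phi)\cap D(\chi)\}.$$

*Proof.* As in [11, Section 8], put $\Phi(x,y)=\phi(x)$ if $\chi(x)\leqslant y$, and $\Phi(x,y)=\infty$ otherwise. Theorem 12(1), with $M=D(\Phi)$, gives a continuous linear $f_0$ such that $f_0(y)\leqslant\phi(x)-v_L$ whenever $x\in D(\phi)$ and $\chi(x)\leqslant y$.

Take $y=\chi(x)+tw$ with $w\geqslant0$, divide by $t$, and let $t\to\infty$. Since the cone of $F$ is closed, $f_0(w)\leqslant0$. Thus $f=-f_0$ is positive. The choice $y=\chi(x)$ shows that the displayed infimum is at least $v_L$. The reverse inequality follows by restricting to feasible $x$. ∎

## 9. Conclusion

For Borel data under the algebraic constraint qualification, the validity of Fenchel duality in a Banach space depends on the density of the space and on nothing else. Reflexivity, the existence of a basis, and even Hilbert space structure make no difference. The bound $\mathfrak k$ is the same for scalar and for operator-valued problems. It is also the same for bifunctional duality with infinite-dimensional perturbations.

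The value of $\mathfrak k$ is not decided by the usual axioms. Both $\aleph_1<\mathfrak k=\mathfrak c$ and $\aleph_1=\mathfrak k<\mathfrak c$ are consistent. We do not know whether $\mathfrak k$ coincides with a cardinal characteristic that has been studied before.

## References

1. C. Amara and M. Ciligot-Travain, Lower CS-closed sets and functions, *J. Math. Anal. Appl.* **239** (1999), 371–389.
2. H. Attouch and H. Brezis, Duality for the sum of convex functions in general Banach spaces, *in* "Aspects of Mathematics and Its Applications," pp. 125–133, North-Holland, Amsterdam, 1986.
3. A. Blass, Combinatorial cardinal characteristics of the continuum, *in* "Handbook of Set Theory," pp. 395–489, Springer, Dordrecht, 2010.
4. C. Caruvana and R. R. Kallman, An extension of the Baire property, arXiv:1703.08879.
5. M. Gaspar and S. Geschke, Borel chromatic numbers of closed graphs and forcing with uniform trees, arXiv:2208.06914.
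6. A. S. Kechris, "Classical Descriptive Set Theory," Springer-Verlag, New York, 1995.
7. P. B. Larson and J. Zapletal, Discontinuous homomorphisms, selectors and automorphisms of the complex field, arXiv:1803.02740.
8. D. Noll, Continuous affine support mappings for convex operators, *J. Funct. Anal.* **76** (1988), 411–431.
9. D. Noll, Sandwich Theorem und offene Zerlegungen in schwach $\mathscr K$-analytischen Banachräumen, *Arch. Math.* **51** (1988), 71–80.
10. D. Noll, Sandwich Theorem and supportability for partially defined convex operators, *J. Math. Anal. Appl.* **146** (1990), 53–71.
11. D. Noll, A unified approach to duality in convex programming, *J. Math. Anal. Appl.* **161** (1991), 508–521.
12. S. Plewik, On completely Ramsey sets, *Fund. Math.* **127** (1986), 127–132.
13. B. Rodrigues and S. Simons, Conjugate functions and subdifferentials in nonnormed situations for operators with complete graphs, *Nonlinear Anal.* **12** (1988), 1069–1078.
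14. C. A. Rogers and J. E. Jayne, $K$-analytic sets, *in* "Analytic Sets," Academic Press, London, 1980.
15. C. Rosendal, Continuity of universally measurable homomorphisms, *Forum Math. Pi* **7** (2019), e5.
16. H. H. Schaefer, "Topological Vector Spaces," Springer-Verlag, New York, 1971.
17. J. Schilhan, Tree forcing and definable maximal independent sets in hypergraphs, arXiv:2009.06445.
18. S. Simons, Marginable functions on Fréchet spaces, arXiv:1504.05135.
19. A. H. Stone, Non-separable Borel sets, *Rozprawy Mat.* **28** (1962).
20. C. Zălinescu, "Convex Analysis in General Vector Spaces," World Scientific, River Edge, NJ, 2002.
21. J. Zowe, A duality theorem for a convex programming problem in order-complete vector lattices, *J. Math. Anal. Appl.* **50** (1975), 273–287.
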